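# The Critical Moment of a Non-Donsker Class and Its Application to the Minimax Optimality of Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a non-Donsker class is often rate-suboptimal under Gaussian noise. We show that its slow rate is the minimax rate of a heavy-tailed problem. To every bounded class with a finite entropy exponent above two we attach a critical moment $p_*\in(1,2)$: the index $p$ at which the expected empirical $L^p$ entropy has exponent $p/(p-1)$. For connected classes, the worst squared risk of least squares over subclasses has exponent exactly $1-1/p_*$, for every noise level of integrability from $p_*$ moments to Gaussian. With exactly $p_*$ moments, this is the minimax exponent if and only if the population and empirical entropy exponents agree at $p_*$. The condition holds for the standard smoothness and shape constraints, and is not needed in the distribution-free setting. With more moments, optimality holds if and only if the class is set-structured in $L^{1+2/\gamma}$, where $\gamma$ is its $L^2$ entropy exponent. This is strictly weaker than the known sufficient condition in $L^1$. The main new tool is a Sudakov-type theorem that extracts pointwise brackets from a bound on Rademacher averages.

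*Keywords:* heavy tails, non-Donsker classes, least squares, minimax rates, set structure.

## 1 Introduction

Consider a bounded function class with $L^2$ entropy of order $\epsilon^{-\gamma}$. Under Gaussian noise, its minimax squared risk is of order $n^{-2/(2+\gamma)}$ [YB99]. When $\gamma>2$, the least squares estimator (LSE) may attain only $n^{-1/\gamma}$, as Birgé and Massart showed [BM93]. This loss occurs in convex regression on polytopes [KGGS24] and in Lipschitz regression, and Wang [Wan26] recently found the exact orders for both. It does not occur in isotonic regression [HWCS19] or in bounded convex regression on a ball [KDR19]. Han [Han21] traced such exceptions to *set structure*, meaning that the class, or an associated class of sets, has unusually small $L^1$ entropy.

A second line of work asks how many noise moments the LSE needs. Han and Wellner [HW19] and Kuchibhotla and Patra [KP22] studied this question mainly for Donsker classes. Ding, Li and Xue [DLX25] extended the upper bounds to non-Donsker classes and infinite variance. For a sup-norm entropy exponent $\gamma\ge2$, their bound is unchanged down to $\gamma/(\gamma-1)$ moments. Their proof lowers the moment order on purpose, even for light-tailed noise, and their Remark 3.8 interprets this as a link between non-Donsker classes and infinite variance. It is natural to ask whether the link belongs to the proof or to the statistical problem:

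> *(Q1) Is the rate of least squares over a given non-Donsker class the minimax rate for some heavy-tailed noise?*

The same paper [DLX25, Theorem 5.8] expresses set structure through the $L^1$ and $L^2$ entropies alone. This makes a converse meaningful:

> *(Q2) Is some form of set structure necessary for least squares to be optimal over a non-Donsker class under light-tailed noise?*

### 1.1 Main Contributions

1. **An exact rate for each class.** A single number $p_*$, read off the expected $L^p$ entropies, determines the exponent of the empirical process (Theorem 3.3) and of least squares (Theorem 4.1).

2. **Optimality at the critical moment.** The answer to (Q1) is yes, under an entropy condition that is necessary and sufficient at $p_*$ moments (Theorem 4.3(a)). No such condition is needed in the distribution-free setting (Corollary 4.4). The lower bound assumes no hypercube inside the class. It rests on a new bracketing theorem (Theorem 3.5).

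3. **Necessity of set structure.** The answer to (Q2) is yes, once $L^1$ is replaced by $L^{1+2/\gamma}$ and optimality is required to pass to subclasses (Theorem 4.3(b)).

**Table 1.** General results on least squares over non-Donsker classes.

| | Complexity condition | Noise | Conclusion |
|---|---|---|---|
| [BM93] | $L^2$ entropy with bracketing | light tails | upper bound, attained by a constructed class |
| [Han21], [DLX25, Thm 5.8] | set structure in $L^1$ | light tails | sufficient for optimality |
| [DLX25, Thm 5.3] | sup-norm entropy | $m>1$ moments | upper bound |
| Theorems 4.1 and 4.3 | expected $L^p$ entropy | $m\ge p_*$ moments | exact exponent and optimality criteria for each class |

### 1.2 Organization

Section 2 sets up the problem and summarizes the results. Section 3 develops the empirical process tools, Section 4 applies them to least squares, and Section 5 concludes. The proofs are in the supplement that follows the references.

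### 1.3 Notations and Terminologies

Fix a probability measure $\mu$ on $\mathcal X$. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm, $\mu_n$ for the empirical measure of $n$ independent draws from $\mu$, and $p'=p/(p-1)$. Covering numbers $\mathcal N(\epsilon,\mathcal F,d)$ use centers in $\mathcal F$. With independent Rademacher signs $\varepsilon_i$ and $X_i\sim\mu$, put
$$R_n(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^n\varepsilon_iu(X_i),\qquad R_n=R_n(\mathcal F).$$
This quantity is invariant under translations of $\mathcal U$.

The **exponent** of a positive sequence $(a_n)$ is $\rho=-\limsup_n\log a_n/\log n$. Thus $a_n\le n^{-\rho+o(1)}$ for all $n$, with equality along a subsequence. Constants $c,C$ do not depend on the sample size or the scale. As is customary, suprema, covering numbers and selections are assumed measurable.

## 2 Overview of Main Results

Throughout, $\mathcal F$ is a class of functions $\mathcal X\to[-\frac12,\frac12]$. We observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\xi$. For $m>1$, let $\mathcal P_m$ be the set of laws of $(X,\xi)$ such that
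$$X\sim P\ \text{ with }\ P\le2\mu,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[|\xi|^m\mid X]\le1 .$$
An LSE $\hat f_{\mathcal G}$ over $\mathcal G\subseteq\mathcal F$ is any member of $\mathcal G$ whose residual sum of squares is within $1$ of the infimum. All our bounds hold for every such choice. We compare
$$\mathsf M_n(m)=\inf_{\tilde f}\sup_{f_0\in\mathcal F,\ \mathcal P_m}\mathbb E\|\tilde f-f_0\|_{L^2(P)}^2,\qquad
\mathsf L_n(m)=\sup_{\mathcal G\subseteq\mathcal F}\ \sup_{f_0\in\mathcal G,\ \mathcal P_m}\mathbb E\|\hat f_{\mathcal G}-f_0\|_{L^2(P)}^2 .$$
Their exponents are denoted by $\rho_{\rm MM}(m)$ and $\rho_{\rm LS}(m)$. Taking $\mathcal G=\mathcal F$ gives $\rho_{\rm LS}(m)\le\rho_{\rm MM}(m)$. We say that least squares is **optimal at $m$** if equality holds.

Optimality in this sense implies that the LSE over $\mathcal F$ itself attains the minimax exponent. We include subclasses because entropy bounds are inherited by them, so any guarantee based on entropy bounds is a guarantee on $\mathsf L_n$. For norm balls, one fixed equivalent ball already attains the worst exponent when $m\ge p_*$ (Theorem 4.1(c)).

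**Theorem 2.1 (Informal version of Theorems 4.1 and 4.3).** Let $\mathcal F$ be connected, with finite $L^2$ entropy exponent $\gamma>2$, and suppose its covering and bracketing exponents agree in each $L^p$, $1\le p\le2$. Then $\rho_{\rm LS}(m)=1-1/p_*$ for all $m\ge p_*$. Least squares is always optimal at $m=p_*$. It is optimal at $m>p_*$ if and only if $p_*=1+2/\gamma$.

## 3 Empirical Process Tools

### 3.1 The Critical Moment

For $1\le p\le2$, define the population and empirical entropy exponents
$$\gamma(p)=\inf\Big\{\beta\ge0:\sup_{0<\epsilon<1}\epsilon^\beta\log\mathcal N(\epsilon,\mathcal F,L^p(\mu))<\infty\Big\},$$
$$\hat\gamma(p)=\inf\Big\{\beta\ge0:\sup_n\sup_{0<\epsilon<1}\epsilon^\beta\,\mathbb E\log\mathcal N(\epsilon,\mathcal F,L^p(\mu_n))<\infty\Big\}.$$
The second is the complexity measure of [DLX25, Theorem 3.1]. We abbreviate $\gamma=\gamma(2)$.

**Assumption 3.1.** $\gamma>2$ and $\hat\gamma(2)<\infty$.

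The law of large numbers, applied to finite separated sets, gives $\gamma(p)\le\hat\gamma(p)$. For $|u|\le1$ and $p\le r$ we have $\|u\|_p\le\|u\|_r\le\|u\|_p^{p/r}$ under any probability measure. Hence
$$\frac{p\gamma}2\le\gamma(p)\le\hat\gamma(p)\le\hat\gamma(r)\le\frac rp\,\hat\gamma(p),\qquad1\le p\le r\le2.\tag{1}$$
It follows that $(1-1/p)\hat\gamma(p)$ increases continuously and strictly from $0$ to a value above $1$.

**Definition 3.2.** The **critical moment** is the unique $p_*\in(1,2)$ with $\hat\gamma(p_*)=p_*'$. We write $q_*=p_*'$.

By (1), $p_*\le1+2/\gamma$ and $1+\gamma/2\le q_*\le\hat\gamma(2)$.

**Theorem 3.3.** Under Assumption 3.1:

(a) For each $p\in(1,p_*)$ there is $A_p\ge1$ such that $R_n\le A_pn^{1/p}$ for all $n$.

(b) Both $R_n/n$ and $\mathbb E\sup_{f\in\mathcal F}|(\mu_n-\mu)f|$ have exponent exactly $1/q_*$.

The ingredients are classical: chaining in $\ell_p$, and the Sudakov minoration for stable processes of Marcus and Pisier [MP84].

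**Remark (Comparison with existing maximal inequalities).** Suppose only that $\hat\gamma(p)\le\beta$ for one $p\in(1,2)$. Theorem 3.1 of [DLX25] then gives the exponent $1/(\beta+2-p)$, as does [Han21, Theorem 2.1] under bracketing. Treating $p_*\le p$ and $p_*>p$ separately in (1) gives
$$q_*\le\max\{\beta,\,1+\beta/p\}<\beta+2-p,$$
where the strict inequality uses $\beta\ge p\gamma/2>p$. So Theorem 3.3 improves both exponents for every $p\in(1,2)$.

The next result makes $\hat\gamma$ computable from published entropy estimates.

**Proposition 3.4.** If the $L^p(\mu)$ bracketing entropy of $\mathcal F$ is $O(\epsilon^{-\beta})$, then $\hat\gamma(p)\le\beta$.

### 3.2 A Sudakov-Type Theorem with Brackets

Sudakov's minoration places a large share of any finite family in one small ball. To hide a family behind heavy-tailed noise we need more, namely pointwise control of the functions.

Fix $\theta\in(0,\frac12)$. For a finite nonempty $\mathcal B\subseteq\mathcal F$, let $l_{\mathcal B}(x)$ and $u_{\mathcal B}(x)$ be the $\lceil\theta|\mathcal B|\rceil$-th smallest and the $\lceil\theta|\mathcal B|\rceil$-th largest of the values $f(x)$, $f\in\mathcal B$. Put $\Delta_{\mathcal B}=u_{\mathcal B}-l_{\mathcal B}\in[0,1]$. At each $x$, fewer than $2\theta|\mathcal B|$ of the values lie outside $[l_{\mathcal B}(x),u_{\mathcal B}(x)]$.

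**Theorem 3.5.** Suppose $R_k\le Ak^{1/p}$ for all $k$, where $A\ge1$ and $1<p\le2$. For $0<\epsilon\le\frac12$, set
$$J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad K=\lceil(9AJ/\epsilon)^{p'}\rceil .$$
Every finite nonempty $\mathcal A\subseteq\mathcal F$ has a subset $\mathcal B$ with $|\mathcal B|\ge\theta^K|\mathcal A|$ and
$$\mu(\Delta_{\mathcal B}>h)\le(2\epsilon/h)^p\qquad\text{for all }h>0.$$

No bracketing assumption is made on $\mathcal F$.

## 4 Phase Transitions in the Optimality of Least Squares

In Theorems 4.1 and 4.3 we impose Assumption 3.1 and assume that $\mathcal F$ is connected in $L^2(\mu)$. Convex and star-shaped classes are connected. Connectedness is used only to construct unfavorable subclasses.

### 4.1 The Exact Rate

**Theorem 4.1.**

(a) Let $1<p<\min\{m,p_*\}$. For every $\mathcal G\subseteq\mathcal F$, every $f_0:\mathcal X\to[-\frac12,\frac12]$ and every law in $\mathcal P_m$,
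$$\mathbb E\|\hat f_{\mathcal G}-f_0\|_{L^2(P)}^2\le\inf_{g\in\mathcal G}\|g-f_0\|_{L^2(P)}^2+CA_p\frac m{m-p}\,n^{-1/p'},$$
where $C$ is universal.

(b) For all $m\ge p_*$ we have $\rho_{\rm LS}(m)=1/q_*$. The matching lower bound on the risk already holds for $P=\mu$ and Gaussian noise of any fixed positive variance.

(c) Suppose $\mathcal F$ is convex and symmetric. There is a convex symmetric class $\mathcal G$, independent of $n$, with $c\mathcal F\subseteq\mathcal G\subseteq\mathcal F$, such that $\sup_{f_0\in\mathcal G}\mathbb E\|\hat f_{\mathcal G}-f_0\|_2^2$ has exponent exactly $1/q_*$ for $P=\mu$ and Gaussian noise.

### 4.2 Necessary and Sufficient Conditions for Optimality

**Definition 4.2.** The class $\mathcal F$ is **set-structured in $L^p$** if $\hat\gamma(p)=p\gamma/2$.

It **has spikes** if there are $g\in\mathcal F$ and $h>0$ such that, for every $\delta>0$, the local envelope
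$$F_\delta(x)=\sup\{|f(x)-g(x)|:f\in\mathcal F,\ \|f-g\|_2\le\delta\}$$
satisfies $\mu(F_\delta>h)\ge h$.

By (1), set structure becomes weaker as $p$ increases. The entropy condition of [DLX25, Theorem 5.8] corresponds to $p=1$. Since $(1+2/\gamma)'=1+\gamma/2$, set structure in $L^{1+2/\gamma}$ is equivalent to $p_*=1+2/\gamma$.

**Theorem 4.3.**

(a) Least squares is optimal at $m=p_*$ if and only if $\gamma(p_*)=\hat\gamma(p_*)$.

(b) For each $m>p_*$, least squares is optimal at $m$ if and only if $\mathcal F$ is set-structured in $L^{1+2/\gamma}$.

(c) If $1<m<p_*$ and $\mathcal F$ has spikes, then $\rho_{\rm LS}(m)=1/m'<\rho_{\rm MM}(m)$.

For a class with spikes, the set of moment orders at which least squares is optimal is therefore $[p_*,\infty)$, the single point $\{p_*\}$, or empty. By Proposition 3.4, it is nonempty whenever the covering and bracketing exponents agree at $p_*$.

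When the design is unrestricted, the condition in (a) disappears.

**Corollary 4.4.** Let $\mathcal F$ be any class of functions into $[-\frac12,\frac12]$ whose uniform entropy $\sup_Q\log\mathcal N(\epsilon,\mathcal F,L^2(Q))$, over finitely supported $Q$, has exponent $\beta\in(2,\infty)$. Allow every design $P$ in the definitions of $\mathsf M_n$ and $\mathsf L_n$. Then
$$\rho_{\rm LS}(\beta')=\rho_{\rm MM}(\beta')=1/\beta .$$

**Remark (Comparison with earlier work).** Rakhlin, Sridharan and Tsybakov [RST17] identified $n^{-1/\beta}$ as a minimax *regret* under misspecification. Here it is a minimax *risk* in a correctly specified model. For Hölder balls, part (a) can also be obtained by combining [DLX25, Theorem 5.3] with a hypercube lower bound. Neither ingredient is available for general classes, whose sup-norm entropy may be infinite.

### 4.3 Examples

Let $\mu$ be uniform on the domain, and scale each class to take values in $[-\frac12,\frac12]$. The entries for $\gamma(p)$ in Table 2 hold for both covering and bracketing numbers. See [Dud14, Chapter 8] for Hölder functions and convex sets, [GW07] for isotonic functions, and [GW17] for convex functions. Hence $\hat\gamma(p)=\gamma(p)$, and least squares is optimal at $p_*=q_*'$ in every row.

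**Table 2.** The squared risk of least squares has exponent $1/q_*$ for $m\ge p_*$.

| Class | $\gamma(p)$ | $q_*$ | Optimal at $m>p_*$? |
|---|---|---|---|
| $\alpha$-Hölder on $[0,1]^d$, $d>2\alpha$ | $d/\alpha$ | $d/\alpha$ | no |
| Bounded convex on a polytope, $d\ge5$ | $d/2$ | $d/2$ | no |
| Bounded convex on a ball, $d\ge4$ | $\frac12\max\{d,(d-1)p\}$ | $(d+1)/2$ | yes |
| Bounded isotonic on $[0,1]^d$, $d\ge3$ | $\max\{d,(d-1)p\}$ | $d$ | yes |
| Smooth plus jump on $[0,1]^d$, $d\ge4$ | $\max\{\frac d\alpha,\frac{(d-1)p}2\}$ | $\max\{\frac d\alpha,\frac{d+1}2\}$ | iff $\alpha\ge\frac{2d}{d+1}$ |

On a polytope, the convex LSE has the suboptimal Gaussian rate $n^{-2/d}$ [KGGS24, Wan26]. The second row shows that this exponent is minimax under $d/(d-2)$ moments.

The third and fourth classes are not set-structured in $L^1$, but they are in $L^{1+2/\gamma}$. Their known Gaussian optimality thus follows, in exponent, from their own entropies. It persists down to $(d+1)/(d-1)$ and $d/(d-1)$ moments, respectively.

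The last class consists of the functions $g+t\mathbf 1_S$, with $g$ in an $\alpha$-Hölder ball, $S$ convex and $0\le t\le\frac14$. Its entropy exponent is the larger of those of the two summands, and it has spikes. With Lipschitz $g$, for instance, least squares is optimal at $m=d/(d-1)$ and at no other $m$.

## 5 Conclusion

One fixed point of the $L^p$ entropy exponents gives the rate of least squares over a non-Donsker class. It also locates the noise for which that rate is minimax, and decides whether optimality survives under lighter tails.

The results have three limits.

- They concern exponents. Subpolynomial factors are not tracked, and the general lower bounds hold along subsequences.
- The suboptimality statements concern subclasses or equivalent balls. A particular class may do better through geometry that entropy does not record.
- The lower bound in Theorem 4.3(a) uses heteroscedastic noise and the freedom to choose $P\le2\mu$.

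---

# Supplementary Material

## S1 Proof of Results in Section 3

### S1.1 An Auxiliary Inequality

The following is a heteroscedastic version of the multiplier inequality in [HW19].

**Lemma S1.** Suppose $R_k\le Ak^{1/r}$ for all $k$, where $r\ge1$. Let $(X_i,\zeta_i)$ be i.i.d. and independent of the signs, with $X_i\sim P\le2\mu$ and $\mathbb P(|\zeta_i|>t\mid X_i)\le s_t\le1$. Then
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_i\zeta_if(X_i)\le2\int_0^\infty\min\{ns_t,\,A(ns_t)^{1/r}\}\,dt .$$

*Proof.* By symmetry we may replace $\zeta_i$ by $|\zeta_i|=\int_0^\infty\mathbf 1\{|\zeta_i|>t\}\,dt$. Move the integral outside the supremum and fix $t$. By Jensen's inequality, inserting independent Bernoulli$(\frac12)$ factors $b_i$ costs at most a factor $2$.

The measure $\nu(B)=\mathbb P(b_i=1,|\zeta_i|>t,X_i\in B)$ satisfies $\nu\le s_t\mu$. The retained points can therefore be generated from a $\mu$-sample in two stages. First keep each point with probability $s_t$, then keep a survivor at $x$ with probability $\frac{d\nu}{d(s_t\mu)}(x)$. Omitting the second stage can only increase the expected supremum, by Jensen's inequality in the signs.

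The contribution of $t$ is thus at most $2\,\mathbb ER_N$ with $N\sim{\rm Bin}(n,s_t)$. Finally, $R_k\le\min\{k,Ak^{1/r}\}$, and this bound is concave in $k$. ∎

### S1.2 Proof of Theorem 3.3

(a) Let $T\subset\mathbb R^n$ be finite, with $|T|\ge2$ and $\|t\|_{\ell_p}\le D$ for $t\in T$. The coordinates of $t$ exceeding $\lambda$ in modulus have $\ell_1$ norm at most $D^p\lambda^{1-p}$. The others have $\ell_2$ norm at most $D^{p/2}\lambda^{1-p/2}$. With $\lambda=D(\log|T|)^{-1/p}$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{t\in T}\sum_i\varepsilon_it_i\le(1+\sqrt2)\,D(\log|T|)^{1/p'}.$$

Chain along minimal $2^{-j}$-nets of $\mathcal F$ in $L^p(\mu_n)$, $j\ge0$. The links at level $j$ have $\ell_p$ norm at most $3\cdot2^{-j}n^{1/p}$. Summing over $j$ and applying Jensen's inequality gives, with $C$ universal,
$$R_n\le Cn^{1/p}\int_0^1\big(\mathbb E\log\mathcal N(x,\mathcal F,L^p(\mu_n))\big)^{1/p'}dx .\tag{S1}$$
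For $p<p_*$ we have $\hat\gamma(p)\le q_*<p'$, so the integral is bounded uniformly in $n$.

(b) By (a), the exponent of $R_n/n$ is at least $1/q_*$. If it were larger, then $R_n\le An^{1/r}$ for all $n$ and some $r\in(p_*,2)$. Fix $p\in(p_*,r)$, let $\zeta_i$ be independent standard symmetric $p$-stable variables, and put
$$Z=\mathbb E_\zeta\sup_{f,g\in\mathcal F}\sum_i\zeta_i(f-g)(X_i).$$

The Marcus–Pisier minoration ([MP84]; see [LT91, Chapter 5]) states that, for bounded $T\subset\mathbb R^n$ and $x>0$,
$$x\,(\log\mathcal N(x,T,\ell_p))^{1/p'}\le C_p\,\mathbb E\sup_{t\in T}\Big|\sum_i\zeta_it_i\Big| .$$
Applying it to a translate of $\mathcal F$ containing $0$ gives
$$\log\mathcal N(\epsilon,\mathcal F,L^p(\mu_n))\le\big(C_pZ\,n^{-1/p}/\epsilon\big)^{p'}.$$

Since $\mathbb P(|\zeta_i|>t)\le Ct^{-p}$, Lemma S1 and the substitution $t=n^{1/p}v$ yield
$$\mathbb EZ\le Cn^{1/p}\int_0^\infty\min\{v^{-p},v^{-p/r}\}\,dv\le Cn^{1/p}.$$
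Changing one $X_i$ changes $Z$ by at most $2\mathbb E|\zeta_1|$. The bounded differences inequality therefore gives $(\mathbb EZ^{p'})^{1/p'}\le\mathbb EZ+C\sqrt n\le Cn^{1/p}$. Hence $\hat\gamma(p)\le p'<q_*=\hat\gamma(p_*)$, contradicting (1).

By symmetrization, the expected empirical process and $R_n/n$ agree up to constant factors and an additive $O(n^{-1/2})$. Since $q_*>2$, their exponents coincide. ∎

### S1.3 Proof of Proposition 3.4

Let $\epsilon\le\frac12$. Take $e^H$ brackets, $H\le C\epsilon^{-\beta}$, whose widths satisfy $\Delta\le1$ and $\|\Delta\|_p\le\epsilon$. Put $J=\lceil\log_2(1/\epsilon)\rceil$, and let $W$ be the maximum, over all brackets and $1\le j\le J$, of
$$\big(\#\{i:\Delta(X_i)>2^{-j}\}-2n\mu(\Delta>2^{-j})\big)_+ .$$
A binomial variable $B$ satisfies $\mathbb P(B\ge2\mathbb EB+t)\le e^{-t}$, so $\mathbb EW\le H+\log J+1$.

For each bracket, set aside the $\lceil W\rceil$ sample points where $\Delta$ is largest. On the remaining points,
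$$\frac1n\sum\Delta(X_i)^p\le\epsilon^p+2\sum_{j\le J}2^{(1-j)p}\mu(\Delta>2^{-j})\le C\epsilon^p .$$
At the points set aside, round the function values to a grid of mesh $\epsilon$. This gives
$$\log\mathcal N(C\epsilon,\mathcal F,L^p(\mu_n))\le H+(W+1)\log(2/\epsilon).$$
Taking expectations proves the claim. ∎

### S1.4 Proof of Theorem 3.5

The argument splits the family repeatedly, as in the separating trees of [MV03]. Here the splitting points are random, and all heights are treated at once.

For $1\le j\le J$, put
$$h_j=2^{-j},\qquad w_j=(\epsilon/h_j)^p\le1,\qquad k_j=\lceil K/w_j\rceil\le2K/w_j .$$
The conclusion is trivial for $h\le2\epsilon$ and for $h\ge1$, and every other $h$ lies in some $[h_j,2h_j)$. It therefore suffices to find $\mathcal B$ with $|\mathcal B|\ge\theta^K|\mathcal A|$ and $\mu(\Delta_{\mathcal B}>h_j)\le w_j$ for all $j$. Suppose instead that each $\mathcal B$ of this size has an index $j=j(\mathcal B)$ with $\mu(\Delta_{\mathcal B}>h_j)>w_j$.

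**Step 1. A sign-fitting procedure.** Take $J$ independent streams $(X_{ji},\varepsilon_{ji})_{i\le k_j}$ of $\mu$-distributed points and Rademacher signs. Start with $\mathcal B=\mathcal A$. In each round, set $j=j(\mathcal B)$ and read the next point $x=X_{ji}$ of stream $j$.

- If $\Delta_{\mathcal B}(x)\le h_j$, leave $\mathcal B$ unchanged and do not read the sign.
- Otherwise call $(j,i)$ a *hit* and read $\varepsilon_{ji}$. Replace $\mathcal B$ by $\{f\in\mathcal B:f(x)\ge u_{\mathcal B}(x)\}$ if the sign is $+1$, and by $\{f\in\mathcal B:f(x)\le l_{\mathcal B}(x)\}$ if it is $-1$.

Stop after $K$ hits, or as soon as a stream is exhausted. Each hit keeps at least a fraction $\theta$ of $\mathcal B$, so $j(\mathcal B)$ is always defined. Let $\bar f$ be the first member of the final set, in a fixed ordering of $\mathcal A$.

**Step 2. There are many hits.** Let $T_j$ and $N_j$ count the points read and the hits in stream $j$, and let $N=\sum_jN_j$. Given the past, a point read from stream $j$ is a hit with probability at least $w_j$. Thus $\mathbb EN\ge\mathbb E\sum_jw_jT_j$. At termination, $N=K$ or $\sum_jw_jT_j\ge K$. It follows that $2\,\mathbb EN\ge K$.

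**Step 3. There are few hits.** Let $\chi_{ji}$ indicate that $(j,i)$ is a hit. On that event, let $c_{ji}$ be the midpoint of $[l_{\mathcal B}(X_{ji}),u_{\mathcal B}(X_{ji})]$ just before the update.

Flipping $\varepsilon_{ji}$ changes neither $\chi_{ji}$ nor $c_{ji}$. When $\chi_{ji}=0$, it does not change $\bar f$ either. Hence
$$\mathbb E\,\varepsilon_{ji}\bar f(X_{ji})=\mathbb E\,\chi_{ji}\varepsilon_{ji}\big(\bar f(X_{ji})-c_{ji}\big)\ge\frac{h_j}2\,\mathbb E\chi_{ji}.$$
Summing over $i\le k_j$ gives
$$\mathbb EN_j\le\frac{2R_{k_j}}{h_j}\le\frac{2A(2K/w_j)^{1/p}}{h_j}\le\frac{4AK^{1/p}}\epsilon .$$
Together with Step 2 this yields $K^{1/p'}\le8AJ/\epsilon$, contradicting the choice of $K$. ∎

## S2 Proof of Results in Section 4

### S2.1 Auxiliary Results

For a class $\mathcal U$, put
$$G(\mathcal U)=\sup_{u\in\mathcal U}\sum_{i=1}^n\big(2\xi_iu(X_i)-u(X_i)^2\big).$$
This is the largest reduction in the residual sum of squares obtained by moving from $f_0$ into $f_0+\mathcal U$.

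**Lemma S2.** Let $X_i\sim\mu$ and $\xi_i\sim N(0,\sigma^2)$ be independent, and put $c_\sigma=2\,\mathbb P(|\xi_1|\ge3)$. If $|u|\le1$ and $\|u\|_2\le s$ for all $u\in\mathcal U$, then
$$\mathbb EG(\mathcal U)\ge c_\sigma R_n(\mathcal U)-ns^2,\qquad{\rm Var}\,G(\mathcal U)\le C_\sigma n .$$

*Proof.* Write $\xi_i=\varepsilon_i|\xi_i|$ and $I=\{i:|\xi_i|\ge3\}$. The map
$$a\mapsto\mathbb E_\varepsilon\sup_u\sum_i\big(2\varepsilon_ia_iu(X_i)-u(X_i)^2\big)$$
is convex and even in each coordinate. Replacing $|\xi_i|$ by $3\cdot\mathbf 1\{i\in I\}$ therefore does not increase it. Jensen's inequality in $(X_i)_{i\notin I}$ then gives
$$\mathbb EG\ge\mathbb E\sup_u\Big[6\sum_{i\in I}\varepsilon_iu(X_i)-\sum_{i\in I}\big(u(X_i)^2-\|u\|_2^2\big)\Big]-ns^2 .$$

By symmetrization and contraction, the supremum of the second sum has expectation at most $4\,\mathbb ER_{|I|}(\mathcal U)$. By Jensen's inequality, $\mathbb ER_{|I|}(\mathcal U)\ge\mathbb P(|\xi_1|\ge3)R_n(\mathcal U)$. This proves the first bound.

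Resampling $(X_i,\xi_i)$ changes $G$ by at most $2|\xi_i|+2|\xi_i'|+1$, so the Efron–Stein inequality gives the second. ∎

**Lemma S3.** Let $\beta>\gamma$ and $\delta_0=n^{-1/(2+\beta)}$. There is $g\in\mathcal F$ such that $\mathcal B_g=\{f\in\mathcal F:\|f-g\|_2\le\delta_0\}$ satisfies
$$R_n(\mathcal B_g)\ge\tfrac12R_n-Cn\delta_0^2 .$$

*Proof.* Take a $\delta_0$-net $T$ of $\mathcal F$ in $L^2(\mu)$ with $\log|T|\le C\delta_0^{-\beta}=Cn\delta_0^2$. Chain $T$ through nets at the scales $x=2^j\delta_0$, $j\ge0$. By Bernstein's maximal inequality, scale $x$ contributes at most $C(\sqrt n\,x^{1-\beta/2}+x^{-\beta})$. Since $\beta>2$, summing gives $R_n(T)\le Cn\delta_0^2$.

For $g\in T$, let $Z_g=\sup_{f\in\mathcal B_g}\sum_i\varepsilon_i(f-g)(X_i)$. The summands are bounded by $1$ and have variance at most $\delta_0^2$. Talagrand's inequality, in the form of [Bou02], gives
$$\mathbb P\big(Z_g>2\,\mathbb EZ_g+C(\delta_0\sqrt{nt}+t)\big)\le e^{-t}.$$
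A union bound yields $\mathbb E\max_gZ_g\le2\max_gR_n(\mathcal B_g)+Cn\delta_0^2$. The claim follows from $R_n\le R_n(T)+\mathbb E\max_gZ_g$. ∎

**Lemma S4 (after [YB99]).** For $P=\mu$ and $N(0,\sigma^2)$ noise, the minimax risk has exponent at most $2/(2+\gamma)$.

*Proof.* Let $0<\beta_1<\gamma<\beta$. For any prior on $\mathcal F$, the mutual information between $f_0$ and the data is at most
$$\inf_x\Big\{\log\mathcal N(x,\mathcal F,L^2(\mu))+\frac{nx^2}{2\sigma^2}\Big\}\le Cn^{\beta/(2+\beta)}.$$
There are arbitrarily small $\epsilon$ with an $\epsilon$-separated set of log-cardinality at least $\epsilon^{-\beta_1}$. Take the largest $n$ with $Cn^{\beta/(2+\beta)}\le\epsilon^{-\beta_1}/4$. Fano's inequality bounds the minimax risk below by $c\epsilon^2$. Now let $\beta,\beta_1\to\gamma$. ∎

The next lemma supplies estimators that beat least squares. It combines chained robust mean estimates, as in [BM25], with a min–max selection, as in [LL20]. Write $H_p(x)=\log\mathcal N(x,\mathcal F,L^p(\mu))$.

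**Lemma S5.** Let $1<p\le\min\{m,2\}$ and $0<\delta<1$. If
$$n^{-1/p'}\int_0^\delta\big(\log(en)+\min\{H_2(\delta),H_p(x)\}\big)^{1/p'}dx\le\delta^2,\tag{S2}$$
then $\mathsf M_n(m)\le C\delta^2$.

*Proof.* For each $v\ge1$ there is a mean estimator $\widehat E_v$, not depending on the law of $Z$, such that
$$|\widehat E_v[Z]-\mathbb EZ|\le C(\mathbb E|Z|^p)^{1/p}(v/n)^{1/p'}$$
with probability at least $1-e^{-v}$. For $v\le cn$ use the median of means [BCL13, Lemma 2], and otherwise use $0$.

Put $\ell_f=f(X)^2-2Yf(X)$. Since $|\ell_f-\ell_g|\le(2+2|\xi|)|f-g|(X)$, we have
$$(\mathbb E|\ell_f-\ell_g|^p)^{1/p}\le4\|f-g\|_{L^p(P)}\le8\|f-g\|_p .$$

Let $T$ be a minimal $\delta$-net of $\mathcal F$ in $L^2(\mu)$. For $0\le j\le J=\lceil\log_2n\rceil$, let $T_j$ be a minimal $2^{-j}\delta$-net of $T$ in $L^p(\mu)$, with nearest-point map $\pi_j$. Then $\log|T_j|\le\min\{H_2(\delta),H_p(2^{-j-1}\delta)\}$. With $v_j=2\log|T_j|+j+\log(en)$, condition (S2) gives
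$$\sum_{j=0}^J2^{-j}\delta\,(v_j/n)^{1/p'}\le C\delta^2,\qquad \frac1n\le\delta^2 .$$

For $f,g\in T$, define
$$S(f)=\sum_{j=1}^J\widehat E_{v_j}[\ell_{\pi_jf}-\ell_{\pi_{j-1}f}],\qquad
\Gamma(f,g)=\widehat E_{v_0}[\ell_{\pi_0f}-\ell_{\pi_0g}]+S(f)-S(g).$$
At most $|T_j|^2$ means are estimated at level $j$, and $|\mathbb E(\ell_f-\ell_{\pi_Jf})|\le8/n$. Write $\|\cdot\|$ for the $L^2(P)$ norm. With probability at least $1-1/n$, all $f,g\in T$ satisfy
$$\big|\Gamma(f,g)-\|f-f_0\|^2+\|g-f_0\|^2\big|\le C\delta\|f-g\|+C\delta^2 .$$

Let $\tilde f$ minimize $\max_{g\in T}\Gamma(f,g)$ over $f\in T$, and choose $f^*\in T$ with $\|f^*-f_0\|^2\le2\delta^2$. On the event above, $\max_g\Gamma(f^*,g)\le C\delta^2$. Hence $\Gamma(\tilde f,f^*)\le C\delta^2$, which forces $\|\tilde f-f_0\|^2\le C\delta^2$. Off the event, the loss is at most $1$. ∎

### S2.2 Proof of Theorem 4.1

**(a)** Put $\lambda_f=(f-f_0)^2(X)-2\xi(f-f_0)(X)$, whose mean is $\|f-f_0\|_{L^2(P)}^2$, and let $\mathbb P_n$ denote the sample average. For fixed $g\in\mathcal G$,
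$$\|\hat f_{\mathcal G}-f_0\|_{L^2(P)}^2\le\mathbb P_n\lambda_g+\frac1n+\sup_{f\in\mathcal F}(\mathbb E\lambda_f-\mathbb P_n\lambda_f).$$
By symmetrization and contraction, the supremum has expectation at most
$$\frac4n\,\mathbb E\sup_f\sum_i\varepsilon_if(X_i)+\frac4n\,\mathbb E\sup_f\sum_i\varepsilon_i\xi_if(X_i).$$
Apply Lemma S1 to both terms, with $r=p$ and $s_t=\min\{1,t^{-m}\}$. Since $\int_0^\infty s_t^{1/p}dt=m/(m-p)$, part (a) follows. In particular,
$$\rho_{\rm LS}(m)\ge1-1/\min\{m,p_*\}.\tag{S3}$$

**(b)** Take $P=\mu$ and $N(0,\sigma^2)$ noise, which belongs to $\mathcal P_m$ for small $\sigma$. By (S3), only a lower bound on the risk is needed. If $q_*=1+\gamma/2$, Lemma S4 gives it with $\mathcal G=\mathcal F$. This also proves (c) in that case.

Otherwise, choose $\beta>\gamma$ and $q$ with $1+\beta/2<q<q_*$. By Theorem 3.3(b), $R_n\ge n^{1-1/q}$ for infinitely many $n$, and we work along these $n$. Both $n\delta_0^2$ and $\sqrt n$ are $o(R_n)$, so Lemma S3 gives $R_n(\mathcal B_g)\ge R_n/3$ eventually.

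Put $\delta^2=c_\sigma R_n/(24n)$, so that $\delta\to0$ and $\delta_0=o(\delta)$. Since $\mathcal F$ is connected and has positive diameter, there is $f_0\in\mathcal F$ with $\|f_0-g\|_2=\delta$. Let $\mathcal G=\mathcal B_g\cup\{f_0\}$.

Lemma S2 with $s=2\delta$ gives $\mathbb EG(\mathcal B_g-f_0)\ge c_\sigma R_n/6$. By Chebyshev's inequality, $G(\mathcal B_g-f_0)>1$ with probability tending to one. On that event every LSE lies in $\mathcal B_g$, at distance at least $\delta/2$ from $f_0$. The risk is therefore at least $cn^{-1/q}$. Letting $q\uparrow q_*$ proves (b).

**(c)** Keep the subsequence and the ball $\mathcal B_g$ from (b). The construction is related to the pyramids of [PN24], with a disc providing apexes at all small heights.

The span of $\mathcal F$ is infinite-dimensional in $L^2(\mu)$. Choose orthogonal $e_1,e_2$ in it, with a common norm $a>0$ so small that
$$D=\{xe_1+ye_2:x^2+y^2\le1\}\subseteq\tfrac12\mathcal F .$$
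Let $\Pi$ be the orthogonal projection onto their span, and put
$$\mathcal F_0=\{f\in\tfrac12\mathcal F:\Pi f=0\},\qquad\mathcal G={\rm conv}\big(D\cup(e_1+\mathcal F_0)\cup(-e_1+\mathcal F_0)\big)\subseteq\mathcal F .$$
Since $\Pi\mathcal F\subseteq D/(2a)$, we have $c_0(I-\Pi)\mathcal F\subseteq\mathcal F_0$ for some $c_0\in(0,1)$. As $\mathcal G$ contains $\frac12(D+\mathcal F_0)$, it contains $c\mathcal F$.

Set $\delta^2=c_\sigma c_0R_n/(128n)$. Define $\phi\in(0,\pi/2)$ by $a(1-\cos\phi)=\delta$, and take $f_0=\cos\phi\,e_1+\sin\phi\,e_2$.

*Some functions fit the noise well.* For $u\in\mathcal F_0$, the midpoint of $e_1+u$ and $\cos2\phi\,e_1+\sin2\phi\,e_2$ is $(\cos\phi)f_0+u/2$. Hence $\mathcal G-f_0$ contains
$$\mathcal U=(\cos\phi-1)f_0+\frac{c_0}4(I-\Pi)(\mathcal B_g-g).$$
For large $n$, its members have norm at most $2\delta$, and
$$R_n(\mathcal U)\ge\frac{c_0}4\big(R_n(\mathcal B_g)-C\sqrt n\big)\ge\frac{c_0R_n}{16}.$$
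By Lemma S2, $G(\mathcal U)\ge cR_n$ with probability tending to one.

*Functions near $f_0$ do not.* Any $f\in\mathcal G$ has the form $(1-t)v+t(ze_1+u)$, with $t\in[0,1]$, $v\in D$, $|z|\le1$ and $u\in\mathcal F_0$. Then
$$\|f-f_0\|_2\ge\langle f_0-f,f_0\rangle/a\ge t\delta .$$
So $\|f-f_0\|_2\le\delta/\log n$ implies $f-f_0\in\mathcal V:=2D+\mathcal F/\log n$. We have $G(\mathcal V)\ge0$, and the contraction principle gives
$$\mathbb EG(\mathcal V)\le C\sqrt n+\frac{2\,\mathbb E\max_i|\xi_i|}{\log n}R_n=o(R_n).$$

Consequently, with probability tending to one, every LSE has error above $\delta/\log n$. Letting $q\uparrow q_*$ proves (c). ∎

### S2.3 Proof of Theorem 4.3(a)

Put $m=p_*$, so that $\rho_{\rm LS}(m)=1/m'$.

**Necessity.** We show more generally that, for any $m\in(1,2)$,
$$\gamma(m)<m'\quad\Longrightarrow\quad\rho_{\rm MM}(m)\ge\frac2{m'+\gamma(m)}>\frac1{m'}.\tag{S4}$$
Take $p=m$ in Lemma S5 and $\beta\in(\gamma(m),m')$. The integral in (S2) is at most $C\delta^{1-\beta/m'}\log(en)$. Hence $\delta=n^{-1/\kappa}$ satisfies (S2) for large $n$ whenever $\kappa>m'+\beta$. This proves (S4).

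**Sufficiency.** Suppose $\gamma(m)=m'$. Along some sequence $\epsilon\downarrow0$ there are sets $\mathcal A\subseteq\mathcal F$, $\epsilon$-separated in $L^m(\mu)$, with $\log|\mathcal A|=\epsilon^{-m'+o(1)}$. All limits below are along this sequence.

**Step 1. Place the packing in a bracket.** Let $\theta=\epsilon^{m'}$, and let $p=p(\epsilon)\uparrow m$ so slowly that $A_p\le\log(1/\epsilon)$ eventually. Apply Theorem 3.5 at a scale $\epsilon_1\in[\epsilon,\frac12]$. Its constant satisfies $K\log(1/\theta)\le\Lambda\epsilon_1^{-m'}$, where $\Lambda=\epsilon^{-o(1)}$ does not depend on $\epsilon_1$. Choose
$$\epsilon_1=\max\{\epsilon,(2\Lambda/\log|\mathcal A|)^{1/m'}\},\qquad\eta=(2\epsilon_1)^{p/m}.$$
Then $\epsilon\le\eta=\epsilon^{1-o(1)}$. We obtain $\mathcal B\subseteq\mathcal A$ with $\log|\mathcal B|\ge\frac12\log|\mathcal A|$, and a bracket $[l,u]$ of width $\Delta\le1$ such that
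$$\mu(\Delta>t)\le(\eta/t)^m\qquad\text{for all }t>0.\tag{S5}$$

By Markov's inequality, the set $\mathcal B_1$ of $f\in\mathcal B$ with $\mu(f\notin[l,u])\le4\theta$ contains at least half of $\mathcal B$. Let $f^\flat$ denote $f$ clipped to $[l,u]$. For $f\in\mathcal B_1$ we have $\|f-f^\flat\|_m\le(4\theta)^{1/m}=o(\epsilon)$. The clipped functions are therefore $\frac34\epsilon$-separated.

**Step 2. Select one height.** Let $L=\lceil\log_2(4/\epsilon)\rceil$ and $S_j=\{2^{-j}<\Delta\le2^{1-j}\}$ for $1\le j\le L$. Outside these sets, $\Delta\le\epsilon/4$. Let $\mathcal C_j\subseteq\mathcal B_1$ be a maximal $\epsilon/(8L)$-separated set for the semimetric $\|(f^\flat-g^\flat)\mathbf 1_{S_j}\|_m$.

If $f,g\in\mathcal B_1$ have the same nearest point in every $\mathcal C_j$, then $\|f^\flat-g^\flat\|_m\le\epsilon/2$, so $f=g$. Thus $|\mathcal B_1|\le\prod_j|\mathcal C_j|$, and some $\mathcal C=\mathcal C_j$ has $\log|\mathcal C|=\epsilon^{-m'+o(1)}$.

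For this $j$, put
$$h=\max\{2^{1-j},2\eta\},\qquad E=\{\Delta\le h\}\supseteq S_j,\qquad P=\mu(\,\cdot\mid E).$$
Eventually $h\le1$. By (S5), $\mu(E)\ge\frac12$, so $P\le2\mu$. Also by (S5), $\mu(S_j)\le(2\eta/h)^m$. Clipping is a contraction, so Hölder's inequality gives, for distinct $f,g\in\mathcal C$,
$$\|f-g\|_{L^2(P)}^2\ge\mu(S_j)^{1-2/m}\Big(\frac\epsilon{8L}\Big)^2\ge\epsilon^{m+o(1)}h^{2-m}.\tag{S6}$$

**Step 3. Hide the packing behind rare responses.** Let $X\sim P$. For $f\in\mathcal C$, define the law of $Y$ given $X=x$ as follows.

- If $\Delta(x)>\frac12$ or $f(x)\notin[l(x),u(x)]$, let $Y\in\{\pm\frac12\}$ have mean $f(x)$.
- Otherwise let $Y=l(x)+V$, where $V\in\{0,\tau(x)\}$ has mean $f(x)-l(x)$ and $\tau=\Delta(2\Delta)^{-m'}$. Set $V=0$ if $\Delta(x)=0$.

In the first case $|\xi|\le1$. In the second case, $\mathbb P(V\ne0)\le(2\Delta)^{m'}\le1$ and $\mathbb EV^m\le\tau^{m-1}\Delta=2^{-m}$, so $\mathbb E|V-\mathbb EV|^m\le1$. The regression function is therefore $f$, and the law of $(X,\xi)$ belongs to $\mathcal P_m$.

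By (S5) and $m'>m$,
$$\int_E\Delta^{m'}d\mu\le\int_0^hm't^{m'-1}(\eta/t)^m\,dt=\frac{m'}{m'-m}\,\eta^mh^{m'-m}.$$
Since $\theta\le\eta^mh^{m'-m}$, every $f\in\mathcal C$ satisfies
$$\mathbb P\big(Y\ne l(X)\big)\le2\int_E(2\Delta)^{m'}d\mu+8\theta\le C\eta^mh^{m'-m}=:s,$$
and $s\to0$.

**Step 4. Apply Fano's inequality.** Let $f$ be uniform on $\mathcal C$. The design is independent of $f$. Given $X_i$, the response $Y_i$ lies in a set of at most four points that does not depend on $f$. The mutual information between $f$ and the data is thus at most
$$\sum_{i=1}^nH(Y_i\mid X_i)\le ns\log(3e/s).$$
Choose
$$n=\Big\lfloor\frac{\log|\mathcal C|}{4s\log(3e/s)}\Big\rfloor=\epsilon^{-m'-m+o(1)}h^{m-m'}.$$
By Fano's inequality, every rule for identifying $f$ errs with probability at least $\frac12$. Then (S6) gives
$$\mathsf M_n(m)\ge\epsilon^{m+o(1)}h^{2-m}.$$

Since $m/m'=m-1$, we also have $n^{-1/m'}=\epsilon^{m+o(1)}h^{2-m}$, whichever height $h$ was selected. Eventually $n\ge1/\epsilon$, so $\mathsf M_n(m)\ge n^{-1/m'-o(1)}$ along a sequence $n\to\infty$. Hence $\rho_{\rm MM}(m)\le1/m'=\rho_{\rm LS}(m)$. ∎

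### S2.4 Proof of Theorem 4.3(b)

If $p_*=1+2/\gamma$, Lemma S4 gives $\rho_{\rm MM}(m)\le2/(2+\gamma)=1/q_*$. So least squares is optimal at every $m\ge p_*$.

Now let $p_*<1+2/\gamma$, and fix $p\in(p_*,\min\{m,2\})$. By (1),
$$\gamma(p)\le\frac{pq_*}{p_*}=\frac p{p_*-1}=:b,$$
and $b>p'$. For $\beta>\gamma$ and $b_1>b$,
$$\int_0^\infty\min\{\delta^{-\beta},x^{-b_1}\}^{1/p'}dx\le C\delta^{\beta/b_1-\beta/p'} .$$
Taking $\beta$ near $\gamma$ and $b_1$ near $b$, we see that $\delta=n^{-1/\kappa}$ satisfies (S2) for large $n$ whenever $\kappa>\max\{p',\kappa_p\}$, where
$$\kappa_p=2p'+\gamma-\frac{\gamma p'}b=2+\gamma+\frac{2-\gamma(p_*-1)}{p-1}.$$

The last numerator is positive, so $\kappa_p<\kappa_{p_*}=2q_*$. Also $p'<q_*$. We may therefore choose $\kappa<2q_*$, and Lemma S5 gives $\rho_{\rm MM}(m)\ge2/\kappa>1/q_*=\rho_{\rm LS}(m)$. ∎

### S2.5 Proof of Theorem 4.3(c)

For $m<p_*$ we have $\gamma(m)\le q_*<m'$, so (S4) gives $\rho_{\rm MM}(m)>1/m'$. By (S3), $\rho_{\rm LS}(m)\ge1/m'$. The reverse inequality uses the single-outlier mechanism of [HW19].

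Let $P=\mu$. Let $\xi$ be independent of $X$, equal to $\pm n^{1/m}$ with probability $1/(2n)$ each and to $0$ otherwise. With $g,h$ from Definition 4.2, put
$$\delta^2=hn^{-1/m'}/36,\qquad\mathcal B=\{f\in\mathcal F:\|f-g\|_2\le\delta\}.$$
By connectedness, choose $f_0\in\mathcal F$ with $\|f_0-g\|_2=2\delta$.

For large $n$, the set $S=\{F_\delta>h,\ |f_0-g|\le h/2\}$ has measure at least $h/2$. For $x\in S$, choose $f_x\in\mathcal B$ with $|(f_x-f_0)(x)|>h/2$. With probability at least $h/(4e)$, exactly one $\xi_i$ is nonzero, $X_i\in S$, and $\xi_i$ has the sign of $(f_{X_i}-f_0)(X_i)$. On this event,
$$G(\mathcal B-f_0)\ge hn^{1/m}-1-\sum_{j\ne i}(f_{X_i}-f_0)^2(X_j).$$

The sum has conditional mean at most $9n\delta^2=hn^{1/m}/4$. So $G(\mathcal B-f_0)>1$ with conditional probability at least $\frac12$ for large $n$. In that case every LSE over $\mathcal B\cup\{f_0\}$ has error at least $\delta$. Thus $\mathsf L_n(m)\ge cn^{-1/m'}$. ∎

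### S2.6 Proof of Corollary 4.4

Let $v(t)$ be the shattering dimension of $\mathcal F$ at scale $t$. By [MV03, Theorem 1],
$$\sup_Q\log\mathcal N(t,\mathcal F,L^2(Q))\le Cv(ct)\log(2/t).$$
Conversely, the Gilbert–Varshamov bound gives $\log\mathcal N(ct,\mathcal F,L^1(Q))\ge cv(t)$ when $Q$ is uniform on a largest shattered set. The uniform $L^p$ entropy therefore has exponent $\beta$ for every $p\in[1,2]$.

Put $m=\beta'$. By (S1), for each $p\in(1,m)$ the bound $R_k\le A_pk^{1/p}$ holds with the same $A_p$ for every $\mu$. The proof of Theorem 4.1(a), applied with $\mu=P$, gives $\rho_{\rm LS}(m)\ge1/\beta$.

Along some sequence $\epsilon\downarrow0$ there are measures $\mu_\epsilon$ and $\epsilon$-separated subsets of $\mathcal F$ in $L^m(\mu_\epsilon)$ of log-cardinality $\epsilon^{-m'+o(1)}$. Steps 1–4 of Section S2.3 use only such a packing and the constants $A_p$, so they apply with $\mu=\mu_\epsilon$. Hence $\rho_{\rm MM}(m)\le1/\beta$. Since $\rho_{\rm LS}(m)\le\rho_{\rm MM}(m)$, both exponents equal $1/\beta$. ∎
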